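# A short proof of the consistency and the rate of convergence of the time localized kernel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä (2006) proved that a time localized kernel density estimator is $L_2$ consistent for locally identically distributed mixing data in $\mathbf R^p$. He also showed that its mean integrated squared error is $O(T^{-2s/(2s+p)})$ under conditions of order $s$ on the densities and the kernel, when the weighted drift of the densities is $O(T^{-1/2})$. We give a short proof of both theorems under his assumptions. His $\beta$-mixing and $\alpha$-mixing assumptions each imply the same weighted summability condition, and under this condition a Fourier argument, known for stationary data, bounds the variance in two lines. The bias is handled through one averaged density. The three auxiliary conditions of the $\alpha$-mixing case, on the supports, the joint densities, and the mixing exponent, turn out to be unnecessary.

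**Key Words:** Empirical characteristic function, kernel estimator, locally identically distributed data, mixing coefficients, Plancherel's identity.

**Short title:** A short proof for time localized kernel estimators

## 1 Introduction

Let $X^1,\dots,X^T\in\mathbf R^p$ be random vectors, possibly dependent, with densities $f_1,\dots,f_T$. Each observation has a location in time or in space, and the aim is to estimate a density $g$ attached to a location $\tau_0$. If the observations near $\tau_0$ have densities near $g$, one can use a kernel estimator which gives most of its weight to those observations. Klemelä (2006) formalized this setting, using the time rescaling of Dahlhaus (1997). His Theorem 1 gives the consistency of the estimator and his Theorem 2 its rate of convergence.

Most of his proof, the only one of these theorems known to us, is spent on the variance, which is bounded twice. For $\beta$-mixing he extends an argument of Viennet (1997), based on Radon–Nikodym densities of the marginals of a total variation measure. For $\alpha$-mixing he extends an argument of Bosq (1998), which treats near and distant pairs of observations by different inequalities and balances them with a cutoff depending on the bandwidth. The second argument needs a common compact support, a bound on the joint densities, and a lower bound on the mixing exponent.

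We use one argument for both cases. The summands of a kernel estimator become large as the bandwidth decreases, which makes covariance inequalities costly. After a Fourier transform the kernel is a deterministic factor and the random summands are sines and cosines. The covariance inequality for bounded variables then gives the right order at once. For the bias we average the densities before smoothing them, so that only one function has to be approximated.

The tools are not new. The Fourier bound for the integrated variance of a stationary $\alpha$-mixing sample is due to Mokkadem; see Rio (2017), Section 1.5, and also Mokkadem (1990). That is the closest earlier work, and our variance step is that argument with weights and without stationarity. The Fourier treatment of the bias is classical; see Tsybakov (2009), Section 1.3. Mazzetto and Upfal (2023) split the error into variance, smoothing bias and drift for independent data. Our contribution is to show that these tools give Klemelä's theorems in full, with no distinction between the mixing conditions, no splitting of the covariances, and fewer assumptions.

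Section 2.1 defines the model and the estimator. Section 2.2 reduces the two mixing assumptions to one condition. The theorems and their proofs are in Section 2.3, and Section 3 transfers them to consecutive observations. The Appendix has the short proof of the covariance inequality.

Limits are taken as $T\to\infty$. The observations, their densities, locations and weights may depend on $T$, but $g$ does not. We write $\|\cdot\|_q$ for the $L_q$ norm and $\nu$ for a multi-index, with the usual $|\nu|$, $\nu!$, $x^\nu$ and $D^\nu$. The Fourier transform is $\mathcal Fv(\xi)=\int e^{2\pi i\xi\cdot x}v(x)\,dx$. We use Plancherel's identity in the form $\|v\|_2=\|\mathcal Fv\|_2$ for $v\in L_1\cup L_2$, where the two sides are finite or infinite together.

## 2 Estimation of the density of a single observation

### 2.1 The local model and the estimator

The definitions and the numbered assumptions are those of Klemelä (2006). Observation $X^t$ has location $\tau(t)$ in a metric space $(\mathbf T,\delta)$. Fix $\tau_0\in\mathbf T$ and a rate function $r:[0,\infty)\to[0,\infty)$, and put
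$$w_t=r[\delta(\tau(t),\tau_0)].$$
The locations enter the proofs only through these nonnegative numbers, so time series and spatial data are treated together.

**Definition 1** *For a density $g$ on $\mathbf R^p$, let*
$$\Delta_T=\frac1T\sum_{t=1}^T w_t\|f_t-g\|_2 .$$
*The observations are locally identically distributed, with target $g$ and rate $o(1)$, if $\Delta_T\to0$. The rate is $O(T^{-1/2})$ if $\Delta_T=O(T^{-1/2})$.*

**Assumption 1** $\ \liminf T^{-1}\sum_{t=1}^Tw_t>0$.

**Definition 2** *Given a kernel $K$, a bandwidth $h>0$, and weights $p_t\ge0$ with sum one, the time localized kernel estimator is*
$$\hat f_T(x)=\sum_{t=1}^Tp_tK_h(x-X^t),\qquad K_h(x)=h^{-p}K(x/h).$$

The weights will be required to satisfy
$$\limsup_{T\to\infty}\ \max_{1\le t\le T}\frac{p_t}{\pi_t}<\infty,\qquad \pi_t=\frac{w_t}{\sum_{u=1}^Tw_u},\tag{1}$$
where $p_t=0$ is understood when $\pi_t=0$. By (1) and Assumption 1 there is a constant $M$ such that, for all large $T$,
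$$p_t\le Mw_t/T,\qquad t=1,\dots,T.\tag{2}$$

### 2.2 Dependence conditions

Let $P_t$ be the distribution of $X^t$ and $P_{t,u}$ that of $(X^t,X^u)$.

#### 2.2.1 Regular mixing

For $t\ne u$, let $\beta_{tu}$ be the supremum of $\int W\,d(P_{t,u}-P_t\otimes P_u)$ over measurable functions $0\le W\le1$. Let $\beta_{tt}=1$.

**Assumption 2** $\ T^{-1}\sum_{t,u=1}^Tw_tw_u\beta_{tu}=O(1)$.

#### 2.2.2 Strong mixing

For all $t,u$, let $\alpha_{tu}$ be the supremum of $|P_{t,u}(A\times B)-P_t(A)P_u(B)|$ over Borel sets $A,B$. Taking for $W$ the indicator of $A\times B$ or of its complement shows that $\alpha_{tu}\le\beta_{tu}\le1$.

**Assumption 3** *There are constants $C,a>0$ such that, for all integers $1\le U<T$,*
$$\frac1T\sum_{|t-u|>U}w_tw_u\alpha_{tu}\le CU^{1-a},\qquad \frac1T\sum_{|t-u|\le U}w_tw_u\le CU .$$

All that we need from either assumption is
$$A_T:=\frac1T\sum_{t,u=1}^Tw_tw_u\alpha_{tu}=O(1).\tag{3}$$
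Assumption 2 implies (3) because $\alpha_{tu}\le\beta_{tu}$. Assumption 3 implies (3) because its two inequalities with $U=1$ give $A_T\le2C$.

### 2.3 Results

#### 2.3.1 Consistency

**Theorem 1** *Suppose that the observations are locally identically distributed with target $g$ and rate $o(1)$, that Assumption 1 holds, and that every $f_t$ is in $L_2$. Suppose that (3) holds, as it does under Assumption 2 and under Assumption 3. Let*

1. *$K\in L_2$ vanish outside $[-1/2,1/2]^p$ and satisfy $\int K=1$,*
2. *$h\to0$ and $Th^p\to\infty$,*
3. *the weights satisfy (1).*

*Then $E\|\hat f_T-g\|_2^2\to0$, and hence $E\|\hat f_T-g\|_2\to0$.*

*Proof.* Take $T$ so large that (2) holds. The averaged density $\bar f=\sum_tp_tf_t$ satisfies
$$\|\bar f-g\|_2\le\sum_tp_t\|f_t-g\|_2\le M\Delta_T.\tag{4}$$
Since $E\hat f_T=K_h*\bar f$ almost everywhere,
$$E\|\hat f_T-g\|_2^2=\|K_h*\bar f-g\|_2^2+E\|\hat f_T-K_h*\bar f\|_2^2.\tag{5}$$
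The kernel is integrable, so $\kappa=\mathcal FK$ is bounded and continuous, with $\kappa(0)=1$. The transform of $K_h$ is $\kappa_h(\xi)=\kappa(h\xi)$.

**Bias.** By (4), $g\in L_2$. Writing $K_h*\bar f-g=K_h*(\bar f-g)+(K_h*g-g)$ and using Plancherel's identity, we get
$$\|K_h*\bar f-g\|_2\le\|\kappa\|_\infty M\Delta_T+\|(\kappa_h-1)\mathcal Fg\|_2 .$$
The first term tends to zero by assumption, and the second by dominated convergence.

**Variance.** Let $\varphi(\xi)=\sum_tp_te^{2\pi i\xi\cdot X^t}$. Then $\mathcal F\hat f_T=\kappa_h\varphi$ and $\mathcal F(K_h*\bar f)=\kappa_hE\varphi$. The real and imaginary parts of $\varphi(\xi)$ are weighted sums of variables bounded by one. Expand their two variances into covariances and apply Lemma 1 below. For every $\xi$ this gives
$$E|\varphi(\xi)-E\varphi(\xi)|^2\le8\sum_{t,u}p_tp_u\alpha_{tu}\le\frac{8M^2A_T}{T}.\tag{6}$$
By Plancherel's identity and Tonelli's theorem, and since $\|\kappa_h\|_2^2=h^{-p}\|K\|_2^2$,
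$$E\|\hat f_T-K_h*\bar f\|_2^2=\int|\kappa_h|^2\,E|\varphi-E\varphi|^2\le\frac{8M^2A_T\|K\|_2^2}{Th^p}.\tag{7}$$
This tends to zero by (3), so both terms of (5) tend to zero. $\square$

The lemma used in (6) is the covariance inequality of Ibragimov (1962), also called Billingsley's inequality. It is proved in the Appendix.

**Lemma 1** *If $\eta$ and $\zeta$ are measurable functions of $X^t$ and $X^u$ respectively, with values in $[-1,1]$, then $|\mathrm{Cov}(\eta,\zeta)|\le4\alpha_{tu}$.*

#### 2.3.2 Rates of convergence

**Theorem 2** *Suppose that the observations are locally identically distributed with target $g$ and rate $O(T^{-1/2})$, and that Assumption 1 and condition (3) hold. Let $s\ge1$ be an integer. Suppose that every $f_t$ is $s$ times continuously differentiable, with $\|D^\nu f_t\|_2\le C$ for $|\nu|=s$, where $C$ depends on neither $t$ nor $T$. Let*

1. *$K$ be as in Theorem 1, with $\int x^\nu K(x)\,dx=0$ for $1\le|\nu|\le s-1$,*
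2. *$h=C_hT^{-1/(2s+p)}$ for a constant $C_h>0$,*
3. *the weights satisfy (1).*

*Then*
$$\limsup_{T\to\infty}\,T^{2s/(2s+p)}E\|\hat f_T-g\|_2^2<\infty .$$

*Proof.* Formulas (4)–(7) did not use $f_t\in L_2$, so they remain valid. It remains to bound $\|K_h*\bar f-\bar f\|_2$.

For real $y$, the Taylor polynomial of $e^{iy}$ of degree $s-1$ has error at most $|y|^s/s!$. Apply this with $y=2\pi h\xi\cdot x$ and integrate against $K$. The polynomial integrates to one, and $|x_j|\le1/2$ on the support of $K$. Hence
$$|\kappa_h(\xi)-1|\le\frac{\|K\|_1}{s!}\Big(\frac h2\sum_{j=1}^p|2\pi\xi_j|\Big)^s=\|K\|_1\Big(\frac h2\Big)^s\sum_{|\nu|=s}\frac{|(2\pi\xi)^\nu|}{\nu!}.$$
For $|\nu|=s$ we have $\mathcal F(D^\nu\bar f)=(-2\pi i\xi)^\nu\mathcal F\bar f$ as tempered distributions. Also $\|D^\nu\bar f\|_2\le C$, because $\bar f$ is a convex combination of the $f_t$. By Plancherel's identity,
$$\|K_h*\bar f-\bar f\|_2=\|(\kappa_h-1)\mathcal F\bar f\|_2\le C'h^s,\qquad C'=\frac{C\|K\|_1(p/2)^s}{s!}.\tag{8}$$
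Now (4), (5), (7) and (8) give
$$E\|\hat f_T-g\|_2^2\le(C'h^s+M\Delta_T)^2+\frac{8M^2A_T\|K\|_2^2}{Th^p}=O\Big(h^{2s}+\frac1T+\frac1{Th^p}\Big).$$
For the given $h$ this is $O(T^{-2s/(2s+p)})$. $\square$

**Remark 1** Theorems 1 and 2 contain the theorems with the same numbers in Klemelä (2006). We have not used his conditions (9)–(11), nor the uniformity of his bound (12) on $\|f_t\|_2$. The proof also avoids two delicate points of the original. His $\alpha$-mixing calculation involves $\|K\|_\infty$, although his theorems assume only $K\in L_2$. His bias calculation uses $\|K_h*f_t-f_t\|_2\to0$ uniformly in $t$, which an $L_2$ bound alone does not provide. In our proof of Theorem 1 this convergence is needed only for the fixed function $g$.

**Remark 2** Klemelä writes the conclusion of Theorem 2 with $\lim$. It has to be read as an upper limit, which is also what his argument addresses, because the limit need not exist. To see this, take $r\equiv1$ and independent observations with a common smooth, compactly supported density $g$. Then
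$$E\|\hat f_T-g\|_2^2=\|K_h*g-g\|_2^2+\big(h^{-p}\|K\|_2^2-\|K_h*g\|_2^2\big)\sum_tp_t^2 .$$
Equal weights on all observations and equal weights on the last $\lceil T/2\rceil$ observations both satisfy (1). The difference between their normalized risks tends to $C_h^{-p}\|K\|_2^2>0$. If both normalized risks converge, then alternating between the two choices according to the parity of $T$ gives admissible weights for which there is no limit.

**Remark 3** We may leave out the steps that use (2). Under the conditions of Theorem 2 on $f_t$ and $K$, the proof then gives, for all $T$, all $h>0$ and all weights,
$$E\|\hat f_T-g\|_2^2\le\Big(C'h^s+\sum_tp_t\|f_t-g\|_2\Big)^2+\frac{8\|K\|_2^2}{h^p}\sum_{t,u}p_tp_u\alpha_{tu}.$$
This bound also covers shrinking time windows. For instance, suppose that $\|f_t-g\|_2\le L(T-t)/T$ for a constant $L$, and that $\max_t\sum_u\alpha_{tu}=O(1)$. Use equal weights on the last $m=\lceil T^{(2s+p)/(3s+p)}\rceil$ observations and $h=m^{-1/(2s+p)}$. The risk is then $O(h^{2s}+(m/T)^2+(mh^p)^{-1})=O(T^{-2s/(3s+p)})$.

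## 3 Estimation of the density of consecutive observations

Fix positive integers $k_1,\dots,k_l$ and put $|k|=k_1+\dots+k_l$, $n=T-|k|$ and $d=(l+1)p$. Form the vectors
$$Y^i=(X^i,X^{i+k_1},X^{i+k_1+k_2},\dots,X^{i+|k|})\in\mathbf R^d,\qquad i=1,\dots,n.$$

**Definition 3** *The series $X^1,\dots,X^T$ is locally stationary with steps $k_1,\dots,k_l$ if $Y^1,\dots,Y^n$ are locally identically distributed, with a target density $g$ on $\mathbf R^d$.*

The corresponding result of Klemelä (2006), his Theorem 3, now holds under condition (3) as well.

**Theorem 3** *Let $\hat f_n$ be the time localized kernel estimator built from $Y^1,\dots,Y^n$. If this sequence and this estimator satisfy the hypotheses of Theorem 1, with $(n,d)$ in place of $(T,p)$, then $E\|\hat f_n-g\|_2^2\to0$. If they satisfy those of Theorem 2, then $E\|\hat f_n-g\|_2^2=O(n^{-2s/(2s+d)})$.*

*Proof.* Apply Theorems 1 and 2 to $Y^1,\dots,Y^n$. $\square$

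## A Proof of Lemma 1

This is the standard argument through Hoeffding's covariance identity. We have $\eta+1=\int_{-1}^1 I(\eta>y)\,dy$, and likewise for $\zeta$. By Fubini's theorem,
$$\mathrm{Cov}(\eta,\zeta)=\int_{-1}^1\int_{-1}^1\big[P(\eta>y,\ \zeta>z)-P(\eta>y)P(\zeta>z)\big]\,dy\,dz .$$
The integrand is at most $\alpha_{tu}$ in absolute value, and the square has area 4. $\square$
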